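\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=2.5cm]{geometry}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\NN}{\operatorname{NN}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title[Local depth from mutual nearest neighbors]
{Partitioned local depth\\ from mutual nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Partitioned Local Depth (\texttt{PaLD}) turns triplet comparisons on $n$ objects into a cohesion matrix and a clustering. Its standard implementation takes order $n^3$ steps. We show that cohesion is an integral of probabilities concerning mutual nearest neighbors in random subsamples.

Given an exact nearest neighbor routine for subsets of the data, this yields a randomized sketch, valid for every ranking system without ties, which reports any cohesion to within $\varepsilon$ times the cluster threshold. Its searches have total size $O(\varepsilon^{-2}n\log^3 n)$. Searches of near-linear total size also recover the clusters, up to an explicit margin in the threshold. For Euclidean data of fixed dimension and polynomial spread, the margin can be any fixed fraction of the threshold, and the run time, searches included, is $O(n\log^4 n)$. For every metric, an expected $O(\varepsilon^{-2}n\log^3 n)$ nearest neighbor queries, to sets of unrestricted size, reduce the margin to $\varepsilon$ times the threshold.

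Three lower bounds show that the last statement fails without a metric, that it fails when searches are charged by size, and that a single $K$-nearest neighbors digraph cannot replace the routine.
\end{abstract}

\maketitle

{\small \textbf{MSC class:} Primary: 68W20; Secondary: 62H30, 68Q17}

\vspace{.3in}
\begin{center}\emph{Only connect!}\end{center}
\hspace{3in} E.\,M.\ Forster, \textit{Howards End}, 1910
\vspace{.2in}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Local depth at scale}
Suppose each object $x$ in an $n$-element set $S$ can say which of two other objects it resembles more. From such triplet comparisons, the \texttt{PaLD} algorithm of Berenhaut, Moore and Melvin \cite{ber} computes a \emph{cohesion} for each ordered pair, together with a threshold. Pairs whose cohesions reach the threshold in both directions are joined, and the connected components are the clusters. No parameter needs tuning, but the computation visits every triple.

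Baron, Darling, Davis and Pettit \cite{pan} set out to approximate \texttt{PaLD} on millions of objects, taking nearest neighbor search as given. Their algorithm \texttt{PaNNLD} keeps the comparisons within the $K$-nearest neighbors digraph and averages over random answers to the others. Its error bound compares the randomized cohesion with its own mean. The link to the cohesion of the actual data is a modelling premise, namely that distant comparisons behave randomly. Also, a vertex of high degree can make its cost quadratic.

We ask whether nearest neighbor search suffices to compute \texttt{PaLD} itself, with a proven error, at near-linear cost. For the cohesion matrix it always does, provided that exact searches may be run on subsets of the data. For the clusters the answer depends on whether the comparisons come from a metric, and on how searches are charged. We prove upper and lower bounds for these cases.

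\subsection{Other approaches}
Devarakonda and Ballard \cite{dev} optimize and parallelize the cubic algorithm. Foley and Lee \cite{fol} extend the cohesion network to one new object in $O(n^2)$ steps, after cubic preprocessing. Darling, Grilliette and Logan \cite{rbl} achieve scalability by replacing \texttt{PaLD} with a different rule, rank-based linkage. Nearest neighbor descent \cite{don} is a practical search heuristic that needs only comparisons, although it fails on generic metrics \cite{bar}. We know of no earlier near-linear algorithm with a proven error relative to \texttt{PaLD}.

\subsection{Sources of the methods}
Computing the probability that a random sample misses a conflict set is the method of Clarkson and Shor \cite{cla}. The closest relatives of our sketch are Cohen's all-distances sketches \cite{coh}, which Buchnik and Cohen \cite{buc} use to estimate ranks. Our clustering procedures adapt Bor\r{u}vka's algorithm \cite{bor} and the nearest neighbor chain \cite{mur}. Our notion of an accurate clustering follows the sandwich guarantee of Gan and Tao \cite{gan} for DBSCAN. Set disjointness was encoded in preference lists in \cite{gon}, and inner product gaps underlie hardness results for closest pairs \cite{rub}.

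\subsection{Outline of the paper}
Section \ref{s:formalism} fixes notation and the cost model. Section \ref{s:results} proves an exact formula for cohesion and states the other theorems, which Table \ref{t:summary} summarizes. Section \ref{s:sketch} builds the sketch. Sections \ref{s:work} and \ref{s:concordant} extract clusters from it, for general and for metric comparisons respectively. Section \ref{s:lower} proves the lower bounds.

\section{Ranking systems, cohesion, and nearest neighbor search}\label{s:formalism}

\subsection{Ranking systems}
Logarithms are natural unless marked, and $n$ exceeds an absolute constant. A \textbf{ranking system} gives each $x\in S$ a total order $\preceq_x$ on $S$ with least element $x$. As in \cite{pan}, there are no ties. The rank of $y$ at $x$ is $r_x(y):=|\{z: z\prec_x y\}|$.

The system is \textbf{concordant} if some symmetric function $\rho$ satisfies $y\prec_x z \iff \rho(x,y)<\rho(x,z)$ for all distinct $x,y,z$. Adding a large constant off the diagonal turns $\rho$ into a metric, so the concordant systems are those induced by metrics; see also \cite[Lemma 5.5]{bar}.

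\subsection{Cohesion and clusters}
The \textbf{conflict focus} of $x$ and $y$ is
\[
U_{x,y}:=\{z: z\preceq_x y \text{ or } z\preceq_y x\},\qquad u_{x,y}:=|U_{x,y}|.
\]
Thus $U_{x,x}=\{x\}$, and for $x\ne y$,
\begin{equation}\label{e:size}
r_x(y)+1\le u_{x,y}\le r_x(y)+r_y(x).
\end{equation}
We multiply the cohesion $C_{x,v}$ and the threshold $\tau$ of \cite{ber,pan} by $n-1$, which gives
\begin{equation}\label{e:cohesion}
c(x,v):=\sum_{y\notin U_{x,v}}\frac1{u_{x,y}},\qquad T:=\frac1{2n}\sum_{x}c(x,x).
\end{equation}
Here $y\notin U_{x,v}$ means that $v\prec_x y$ and $x\prec_v y$, a condition written $v\in U_{x\|y}$ in \cite{pan}. From (\ref{e:size}) and $u_{x,y}\le n$ we obtain
\[
0\le c(x,v)\le c(x,x)\le\log n,\qquad T\ge 1/3.
\]
So an additive error $\varepsilon$ on this scale is at most $3\varepsilon$ times the threshold.

Put $w(x,v):=\min\{c(x,v),c(v,x)\}$. Let $\Pi_t$ be the partition of $S$ into components of the graph whose edges are the pairs with $w\ge t$. The \texttt{PaLD} clustering is $\Pi_T$.

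\begin{defn}
A partition $\Pi$ is \textbf{$\theta$-accurate} if $\Pi_{T+\theta}$ refines $\Pi$ and $\Pi$ refines $\Pi_{T-\theta}$.
\end{defn}

If moving the threshold by $\theta$ in either direction leaves the \texttt{PaLD} clustering unchanged, then a $\theta$-accurate partition equals it.

\subsection{Queries and work}
Let $\NN(x;Q)$ be the first element of $Q\setminus\{x\}$ under $\preceq_x$, if there is one. Evaluating it is one \textbf{query}. A triplet comparison is a query with $|Q|=2$.

A \textbf{search} $(X,Q)$ returns $\NN(x;Q)$ for every $x\in X$. It counts as $|X|$ queries, and as $|X|+|Q|$ units of \textbf{work}. Work also includes all other steps of the algorithm, on a machine with real arithmetic and uniform random numbers. If the available routine performs a search in time $(|X|+|Q|)f(n)$, where $f\ge1$, then run time is at most $f(n)$ times the work.

\section{Local depth through mutual nearest neighbors}\label{s:results}

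\subsection{An exact formula}
A \textbf{$p$-sample} of a set retains each element independently with probability $p$. For $R\subset S\setminus\{x\}$, call $y\in R$ the \textbf{mate} of $x$ in $R$ if $x$ and $y$ are each other's nearest neighbors in $R\cup\{x\}$. There is at most one mate. Let $m_{x,v}(p)$ be the probability that $x$ has a mate in a $p$-sample of $S\setminus\{x\}$, and that this mate lies outside $U_{x,v}$.

\begin{thm}[MUTUAL NEIGHBOR FORMULA]\label{t:formula}
For every ranking system and all $x,v\in S$,
\[
c(x,v)=\int_0^1 m_{x,v}(p)\,\frac{1-p}{p}\,dp.
\]
\end{thm}

\begin{proof}
The object $y$ is the mate of $x$ in $R$ exactly when $R\cap U_{x,y}=\{y\}$. This has probability $p(1-p)^{u_{x,y}-2}$, and the events for different $y$ are disjoint. Hence for $0\le a\le b\le1$,
\begin{equation}\label{e:partial}
\int_a^b m_{x,v}(p)\,\frac{1-p}{p}\,dp=\sum_{y\notin U_{x,v}}\frac{(1-a)^{u_{x,y}}-(1-b)^{u_{x,y}}}{u_{x,y}}.
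\end{equation}
Take $a=0$ and $b=1$.
\end{proof}

Sampling thus supplies the weights $1/u_{x,y}$, and no conflict focus needs to be counted.

\subsection{The cohesion matrix}
Throughout the upper bounds,
\[
2/n\le\varepsilon\le\log n,\qquad M:=\lceil100\,\varepsilon^{-2}\log^3n\rceil .
\]

\begin{thm}[COHESION]\label{t:cohesion}
For every ranking system, $O(nM)$ work builds a random sketch from which an estimate $\hat c(x,v)$ of any entry is computed with $O(M)$ further work. With probability at least $1-1/n$,
\[
|\hat c(x,v)-c(x,v)|\le\varepsilon\quad\text{for all }x,v\in S.
\]
The construction uses only searches of the form $(Q,Q)$, that is, $1$-nearest neighbor digraphs of subsets.
\end{thm}

Define $\hat w$ and $\hat T$ from $\hat c$ as $w$ and $T$ are defined from $c$. They inherit the error bound $\varepsilon$. The cost does not depend on the vertex degrees of any neighbor graph.

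When only the input of \texttt{PaNNLD} is available, the searches can be simulated.

\begin{cor}\label{c:digraph}
Given the sorted list of the $K$ nearest neighbors of each object, the sketch and all its diagonal estimates can be computed with an expected $O(\varepsilon^{-2}n^2K^{-1}\log^2n)$ triplet comparisons, and no other queries.
\end{cor}

\subsection{Clusters of an arbitrary ranking system}
The cluster graph may have order $n^2$ edges, so its components must be found without listing them. Our guarantee involves a measure of how far focus sizes fail to increase along the rankings.

\begin{defn}
For $x\ne v$, let $b(x,v)$ be the largest of the sizes $u_{x,z}$ with $z\preceq_x v$ and $u_{v,z}$ with $z\preceq_v x$. For an integer $b$, put
\[
\gamma_b(x,v):=\sum_{y\notin U_{x,v},\ u_{x,y}\le b}\frac1{u_{x,y}}.
\]
The \textbf{imbalance} $g(x,v)$ is $\max\{\gamma_b(x,v),\gamma_b(v,x)\}$, evaluated at $b=b(x,v)$. Let $g^*$ be its maximum over all pairs.
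\end{defn}

\begin{thm}[CLUSTERS IN NEAR-LINEAR WORK]\label{t:work}
For every ranking system, $O(\varepsilon^{-3}n\log^6n)$ work produces a weighted forest on $S$. Let $\hat\Pi_t$ be the partition into components formed by its edges of weight at least $t$. With probability at least $1-1/n$, for all $t\ge0$:
\begin{enumerate}
\item[(i)] $\hat\Pi_t$ refines $\Pi_{t-\varepsilon}$;
\item[(ii)] $x$ and $v$ lie in one part of $\hat\Pi_t$ whenever $w(x,v)\ge t+g(x,v)+2+4\varepsilon$.
\end{enumerate}
In particular, $\hat\Pi_{\hat T}$ is $(g^*+2+5\varepsilon)$-accurate.
\end{thm}

In the following settings $g^*$ is bounded while $T$ has order $\log n$. A metric has \textbf{doubling constant} $\lambda$ if every ball is covered by $\lambda$ balls of half the radius. Its \textbf{spread} is the ratio of the largest distance to the smallest positive one.

\begin{cor}\label{c:relative}
Fix $\delta\in(0,1)$ and constants $\Lambda,\lambda,a,d$, on which the algorithm and the implied constants may depend. With probability at least $1-1/n$, a $\delta T$-accurate partition is computable:
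\begin{enumerate}
\item[(a)] with $O(n\log^3n)$ work, if $r_y(x)\le\Lambda r_x(y)$ for all $x,y$;
\item[(b)] with $O(n\log^3n)$ work, if the system is induced by a metric with doubling constant $\lambda$ and spread at most $n^a$;
\item[(c)] in $O(n\log^4n)$ time, all searches included, if $S\subset\R^d$ is given by coordinates, is ranked by Euclidean distance, and has spread at most $n^a$.
\end{enumerate}
\end{cor}

\textbf{Remark:} Case (a) allows non-concordant systems, and includes those of bounded disorder \cite{goy}. Cases (b) and (c) need no further assumption on how the density of the data varies. They cover the inhomogeneous geographic data considered in \cite{pan}, when recorded to $O(\log n)$ digits.

\subsection{Clusters of a concordant ranking system}
If we count queries, then for metrics the margin can be made arbitrarily small. No bound on dimension, spread or imbalance is needed.

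\begin{thm}[CLUSTERS FROM FEW QUERIES]\label{t:concordant}
For every concordant ranking system, an expected $O(\varepsilon^{-2}n\log^3n)$ queries produce a partition which is $2\varepsilon$-accurate with probability at least $1-1/n$. The algorithm uses polynomial work and never evaluates a distance.
\end{thm}

\subsection{Limits of the reduction}

\begin{thm}[LOWER BOUNDS]\label{t:lower}
The following bounds hold for the worst-case cost of randomized algorithms that succeed with probability at least $2/3$ on each input of the stated class.
\begin{enumerate}
\item[(a)] Let $n=2^{\ell+1}s$, for integers $\ell\ge16$ and $s\ge2$. On ranking systems with $g^*\le\ell/2+2$ and $|T-\ell/4|\le2$, finding an $(\ell/4-3)$-accurate partition takes $\Omega(2^{-\ell}n^2/\log n)$ queries.
\item[(b)] Let $n$ be as in (a), and $K=s-1$. Suppose the sorted $K$-nearest neighbor lists are free, and all other queries must be triplet comparisons. On concordant systems, finding an $(\ell/4-3)$-accurate partition takes at least $n^2/24$ comparisons. Estimating all the $c(x,x)$ within $1/20$ takes at least $n^2/(24(K+1))$ comparisons.
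\item[(c)] There is an absolute constant $C$ such that, for each small fixed $\varepsilon>0$ and all large $n$, finding an $\varepsilon$-accurate partition of a concordant system takes at least $n^{2-C\varepsilon}$ work.
\end{enumerate}
\end{thm}

\textbf{Remarks:}
\begin{enumerate}
\item By (a), Theorem \ref{t:concordant} fails without concordance, and the margin in Theorem \ref{t:work} must grow linearly with $g^*$.
\item By (b), Corollary \ref{c:digraph} is optimal up to logarithmic factors, for these $n,K$ and fixed $\varepsilon\le1/20$. No method that reads only the $K$-nearest neighbors digraph and the comparisons within it, such as \texttt{PaNNLD}, approximates \texttt{PaLD} on all metrics.
\item By (c), queries cannot be replaced by work in Theorem \ref{t:concordant}.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & All ranking systems & Concordant systems\\
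\hline
Cohesion within $\varepsilon$ & $\tilde O(n)$ work & $\tilde O(n)$ work\\
The same, from one $K$-NN digraph & $\tilde\Theta(n^2/K)$ comparisons & $\tilde\Theta(n^2/K)$ comparisons\\
Clusters, margin $g^*+2+\varepsilon$ & $\tilde O(n)$ work & $\tilde O(n)$ work\\
Clusters, margin $\varepsilon$ & $\tilde\Omega(n^2)$ queries & $\tilde O(n)$ queries, but\\
 & & at least $n^{2-C\varepsilon}$ work\\
\hline
\end{tabular}
\medskip
\caption{SUMMARY: \textit{Here $\varepsilon$ is small and fixed, and tildes hide powers of $\log n$. Lower bounds hold for the values of $n$ and $K$ in Theorem \ref{t:lower}.}}
\label{t:summary}
\end{table}

\section{Sketching the cohesion matrix}\label{s:sketch}

\subsection{Trials and estimates}
Put $J:=2\log n$. A \textbf{trial} draws a rate $p$ with density $1/(Jp)$ on $[n^{-2},1]$. It then gives each $x$ a set $R(x)$ which, conditional on $p$, is a $p$-sample of $S\setminus\{x\}$, and records the mate of $x$ in $R(x)$. The sets for different $x$ may depend on each other arbitrarily.

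The \textbf{sketch} consists of $M$ independent trials, with rates $p_i$ and mates $y_i(x)$. Define
\begin{equation}\label{e:estimate}
\hat c(x,v):=\frac JM\sum_{i=1}^M(1-p_i)\,1_{\{y_i(x)\text{ exists and }y_i(x)\notin U_{x,v}\}}.
\end{equation}
Each term needs at most two triplet comparisons, and none when $v=x$.

Section \ref{s:work} will also use the part of $c(x,x)$ that comes from rates below $q$. By (\ref{e:partial}), this is
\begin{equation}\label{e:H}
H_x(q):=\sum_{y\ne x}\frac{1-(1-q)^{u_{x,y}}}{u_{x,y}}.
\end{equation}
Its estimate $\hat H_x(q)$ is the sum (\ref{e:estimate}) for $v=x$, restricted to trials with $p_i\le q$. Let $\mathcal Q$ be the set of powers $0.9^j$ lying in $[0.9/n,1]$.

\begin{lem}\label{l:accuracy}
With probability at least $1-1/n$, every $\hat c(x,v)$ is within $\varepsilon$ of $c(x,v)$, and every $\hat H_x(q)$ with $q\in\mathcal Q$ is within $\varepsilon$ of $H_x(q)$.
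\end{lem}

\begin{proof}
The mean of each estimate is the corresponding integral with the interval $[0,n^{-2}]$ omitted. By (\ref{e:partial}) and the inequality $1-(1-b)^u\le bu$, the omitted part is at most $1/n\le\varepsilon/2$.

Each estimate is an average of $M$ independent, identically distributed variables in $[0,J]$. Their mean is at most $\log n$, so their variance is at most $J\log n$. By Bernstein's inequality, a deviation of $\varepsilon/2$ from the mean has probability at most
\[
2\exp\left(-\frac{M\varepsilon^2/4}{2J\log n+J\varepsilon/3}\right)
\le2\exp\left(-\frac{M\varepsilon^2}{20\log^2n}\right)\le2n^{-5}.
\]
There are at most $2n^2$ estimates, so a union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:cohesion}}
It remains to perform a trial with $O(n)$ work. Give the objects independent uniform labels in $[0,1)$. Cover $[0,1)$ by the intervals $[(j-1)p,jp)$ for $1\le j<\lceil1/p\rceil$, followed by $[1-p,1)$. The objects with labels in one interval form a \textbf{cell}. Let $R(x)$ be the first cell containing $x$, with $x$ removed. Given $p$ and the label of $x$, this is a $p$-sample of $S\setminus\{x\}$.

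Each object lies in at most two cells. The intervals have indices at most $n^2$, so radix sorting finds the non-empty cells in $O(n)$ steps. One search $(Q,Q)$ in each non-empty cell $Q$ reveals all the mates. \qed

\subsection{Proof of Corollary \ref{c:digraph}}
Let $Q$ be a cell containing $x$. If $Q$ contains one of the $K$ nearest neighbors of $x$, read $\NN(x;Q)$ from the sorted list. Otherwise scan $Q$. Given $p$, the expected number of comparisons is at most $(1-p)^Kpn$. Integrating against the density $1/(Jp)$ gives at most $n/(JK)$. So the $M$ trials need at most $2Mn^2/(JK)$ comparisons in expectation. \qed

\section{Finding clusters with near-linear work}\label{s:work}

\subsection{Comparing cohesion with its diagonal}
Cohesion $c(x,v)$ need not decrease as $v$ moves down the ranking of $x$. The next lemma bounds it on both sides in terms of $H_x$.

\begin{lem}\label{l:compare}
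Let $0<q\le1$, and let $b$ be an integer with $0.9\le qb\le1$. For all $x,z,v$,
\[
c(x,z)\ge H_x(q)-q\,u_{x,z},\qquad c(x,v)\le H_x(q)+\gamma_b(x,v)+1.
\]
\end{lem}

\begin{proof}
In (\ref{e:H}), bound the terms with $y\in U_{x,z}$ by $q$ and the others by $1/u_{x,y}$. This gives the first inequality. For the second,
\[
c(x,v)-\gamma_b(x,v)\le\sum_{y:\,u_{x,y}>b}\frac1{u_{x,y}}
\le H_x(q)+\frac1b\sum_{y:\,u_{x,y}>b}e^{-qu_{x,y}}.
\]
Since $u_{x,y}\ge r_x(y)$, the last term is at most
\[
\frac1b\sum_{j\ge1}e^{-q\max\{j,b\}}\le e^{-qb}\Big(1+\frac1{qb}\Big)
\le e^{-0.9}\Big(1+\frac1{0.9}\Big)<1.\qedhere
\]
\end{proof}

\subsection{The algorithm}
Build the sketch. For each $q\in\mathcal Q$, and each multiple $s$ of $\varepsilon$ in $[0,\log n]$, perform the following \textbf{pass}.
\begin{enumerate}
\item[(0)] Put $W:=\{x:\hat H_x(q)\ge s+1+2\varepsilon\}$. Divide $W$ into singleton parts, all \emph{active}.
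\item[(1)] Stop if fewer than two parts are active. Otherwise, each $x$ in an active part finds its nearest neighbor $z(x)$ in the union of the other active parts.
\item[(2)] Record each edge $\{x,z(x)\}$ for which $\hat w(x,z(x))\ge s$, with $\hat w$ as its weight.
\item[(3)] Merge parts along the edges just recorded. A part which was not merged becomes inactive. Return to (1).
\end{enumerate}
Output a maximum-weight spanning forest of the graph of edges recorded in all passes. At every level $t$ it has the same components as that graph.

To perform step (1), number the active parts in binary. For each bit position, split the active objects according to that bit, and search in both directions between the two sides. Each $x$ then selects the best of its $O(\log n)$ answers. Every object in another active part is opposite $x$ in some split, so this finds $z(x)$.

\subsection{Proof of Theorem \ref{t:work}}
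Each round at least halves the number of active parts, and takes $O(n\log n+nM)=O(nM)$ work. There are $O(\varepsilon^{-1}\log^2n)$ passes of $O(\log n)$ rounds each. This gives the work bound.

Assume the event of Lemma \ref{l:accuracy}. Statement (i) holds because $w\ge\hat w-\varepsilon$.

For (ii), put $b:=b(x,v)$. Consider a pass with $0.9\le qb\le1$ and $t\le s<t+\varepsilon$. One exists because $b\le n$ and $t+\varepsilon\le w(x,v)\le\log n$. The second inequality of Lemma \ref{l:compare} gives
\[
\hat H_x(q)\ge w(x,v)-g(x,v)-1-\varepsilon\ge t+1+3\varepsilon\ge s+1+2\varepsilon.
\]
Thus $x\in W$, and likewise $v\in W$.

Suppose that at the start of a round $x$ and $v$ lie in different active parts. Then $z:=z(x)$ satisfies $z\preceq_x v$, so
\begin{equation}\label{e:reach}
u_{x,z}\le b\le1/q.
\end{equation}
Both $x$ and $z$ lie in $W$, so $H_x(q)$ and $H_z(q)$ are at least $s+1+\varepsilon$. Apply the first inequality of Lemma \ref{l:compare} at $x$ and at $z$. It gives $w(x,z)\ge s+\varepsilon$, and hence $\hat w(x,z)\ge s$. The part containing $x$ is therefore merged and stays active. The same holds for $v$.

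Consequently the pass cannot stop while $x$ and $v$ are in different parts. They end up joined by recorded edges of weight at least $s\ge t$, which proves (ii). The last assertion follows from $|\hat T-T|\le\varepsilon$. \qed

\subsection{Proof of Corollary \ref{c:relative}}
It suffices to bound $g^*$ by a constant and to show that $T\ge\kappa\log n$ for a constant $\kappa>0$. Indeed, take $\varepsilon:=\delta\kappa(\log n)/10$. The work is then $O(n\log^3n)$, and $g^*+2+5\varepsilon\le\delta T$ once $n$ exceeds a constant. For smaller $n$, compute \texttt{PaLD} exactly.

\textbf{Case (a).} By (\ref{e:size}), $u_{x,y}\le(1+\Lambda)r_x(y)$ for $y\ne x$. Hence $T\ge(\log n)/(2+2\Lambda)$, and
\[
b:=b(x,v)\le(1+\Lambda)\max\{r_x(v),r_v(x)\}\le\Lambda(1+\Lambda)r_x(v).
\]
An object counted in $\gamma_b(x,v)$ has a rank $j$ at $x$ with $r_x(v)<j\le b$, and contributes at most $1/j$. So $g^*\le\log(\Lambda(1+\Lambda))$.

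\textbf{Case (b).} Lemma \ref{l:threshold} supplies $\kappa$. Write $B(x,r)$ for a closed ball in $S$. Given $x\ne v$, put $r:=\rho(x,v)$ and
\[
b':=|B(x,4r)\cup B(v,4r)|.
\]
Since $U_{x,z}\subset B(x,2\rho(x,z))$, we have $b(x,v)\le b'\le|B(x,5r)|$.

Every $y$ counted in $\gamma_{b'}(x,v)$ therefore has $r<\rho(x,y)\le5r$. Divide these objects into at most $\lambda^4$ classes of diameter less than $r$. The class of $y$ is contained in $U_{x,y}$, so each class contributes at most $1$. Thus $\gamma_{b'}(x,v)\le\lambda^4$, and $g^*\le\lambda^4$.

\textbf{Case (c).} Here $\lambda=2^{O(d)}$. We use two results on $m$ points in fixed dimension. Their exact $1$-nearest neighbor digraph is computable in $O(m\log m)$ time \cite{vai}. After $O(m\log m)$ preprocessing, a point at most twice as far from a given query as the nearest one can be found in $O(\log m)$ time \cite{ary}.

Use the first result for the sketch and the second in step (1). In the proof of Theorem \ref{t:work} we now have $\rho(x,z(x))\le2r$, so $u_{x,z(x)}\le b'$, and likewise for $v$. The definition of $b(x,v)$ was needed only for (\ref{e:reach}). That proof therefore applies with $b'$ in place of $b$, and $\lambda^4$ in place of $g(x,v)$. Each unit of work takes $O(\log n)$ time. \qed

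\section{Finding the clusters of a metric with few queries}\label{s:concordant}

Let $\rho$ induce the ranking system. We shall find exactly the components of the graph whose edges are the pairs with $\hat w\ge\hat T$. On the event of Lemma \ref{l:accuracy}, that partition is $2\varepsilon$-accurate.

\subsection{Shared samples}
In trial $i$, draw a single $p_i$-sample $R_i$ of $S$, and give $x$ the set $R_i\setminus\{x\}$. This is a valid trial. For $y\in R_i$, define the initial segment
\[
I_i(y):=\{v\ne y: v\preceq_y\NN(y;R_i)\},
\]
taking $I_i(y):=S\setminus\{y\}$ if $R_i=\{y\}$. Then $y=\NN(x;R_i)$ is the mate of $x$ exactly when $x\in I_i(y)$.

List $I_i(y)$ with $|I_i(y)|$ queries, by repeatedly asking for the nearest object not yet listed. Given $p_i$ and the event $y\in R_i$, its expected size is at most $1/p_i$. So the segments of one trial have expected total size at most $n$.

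Let $L_v$ be the set of $y$ such that, for some $i$, $y\in R_i$ and $v\in I_i(y)$. It contains every mate of $v$, and $\E\sum_v|L_v|\le nM$. Sort each $L_v$ by $\preceq_v$, using $|L_v|$ queries. So far the expected number of queries is $O(nM)$.

\begin{lem}\label{l:free}
If $y$ is a mate of $x$, $v\ne x$, $v\prec_x y$ and $y\notin L_v$, then $x\prec_v y$.
\end{lem}

\begin{proof}
Let $y=y_i(x)$. The segment $I_i(y)$ contains $x$ but not $v$, and $v\ne y$. Hence $x\prec_y v$, and $\rho(x,v)<\rho(x,y)<\rho(y,v)$.
\end{proof}

\subsection{Describing edges by marks}
Adjoin a symbol $\infty$, ranked last by every object. A \textbf{mark} is a pair $(x,a)$ with $a\in L_x\cup\{\infty\}$. Its \textbf{length} is $\rho(x,a)$, which is infinite for $a=\infty$. Lengths appear only in the analysis.

For marks $(x,a)$ and $(v,b)$ with $x\ne v$, let $f(x,a;v,b)$ be $J/M$ times the sum of $1-p_i$ over those trials in which $y=y_i(x)$ exists and satisfies
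\[
a\preceq_x y\qquad\text{and}\qquad\big(y\notin L_v\ \text{ or }\ b\preceq_v y\big).
\]
Call the two marks \textbf{linked} if $f(x,a;v,b)$ and $f(v,b;x,a)$ are both at least $\hat T$. The sorted lists determine this relation without further queries.

\begin{lem}\label{l:marks}
For $x\ne v$, we have $\hat w(x,v)\ge\hat T$ if and only if there are linked marks $(x,a)$ and $(v,b)$ with $v\prec_x a$ and $x\prec_v b$.
\end{lem}

\begin{proof}
Suppose $v\prec_x a$ and $x\prec_v b$. A mate $y$ counted in $f(x,a;v,b)$ has $v\prec_x y$. It also has $x\prec_v y$, either by Lemma \ref{l:free} or because $b\preceq_v y$. Hence $f(x,a;v,b)\le\hat c(x,v)$. The same holds with the roles reversed, which proves sufficiency.

Conversely, let $a$ be the first element of $L_x\cup\{\infty\}$ strictly after $v$ under $\preceq_x$. Let $b$ be the first element of $L_v\cup\{\infty\}$ strictly after $x$ under $\preceq_v$. Since the mates of $x$ lie in $L_x$, every mate counted in $\hat c(x,v)$ is counted in $f(x,a;v,b)$. Again the same holds with the roles reversed, so these marks are linked when $\hat w(x,v)\ge\hat T$.
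\end{proof}

\subsection{A chain of marks}
Begin with singleton parts, all marks \emph{live}, and an empty stack. Repeat the following while a live mark remains.
\begin{enumerate}
\item[(1)] If the stack is empty, push any live mark. Let $(x,a)$ be the top mark.
\item[(2)] Let $Q$ consist of the objects $v$ outside the part of $x$ for which some live mark $(v,b)$ is linked to $(x,a)$. Query $v:=\NN(x;Q)$.
\item[(3)] If $Q$ is empty or $a\preceq_x v$, pop $(x,a)$ and declare it dead.
\item[(4)] Otherwise choose a live mark $(v,b)$ linked to $(x,a)$. If $x\prec_v b$, merge the parts of $x$ and $v$. If not, push $(v,b)$.
\end{enumerate}

\subsection{Proof of Theorem \ref{t:concordant}}
When step (4) pushes $(v,b)$, we have
\[
\rho(v,b)\le\rho(v,x)<\rho(x,a).
\]
Lengths thus decrease strictly up the stack, so $(v,b)$ is not already on it. A mark leaves the stack only by dying. Hence each mark is pushed once and popped once.

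There are at most $n-1$ merges. Each iteration makes at most three queries and ends in a push, a pop or a merge. The expected number of marks is at most $n(M+1)$, which gives the query bound. The remaining computation is polynomial.

By Lemma \ref{l:marks}, every merge follows an edge with $\hat w\ge\hat T$. Conversely, let $\{x,v\}$ be such an edge, with linked marks $(x,a)$ and $(v,b)$ as in that lemma. Say $(x,a)$ dies first. At that moment $(v,b)$ is live and $v\prec_x a$, yet no element of $Q$ precedes $a$. So $v\notin Q$, which means that $v$ is already in the part of $x$. The final parts are therefore the required components. \qed

\section{Proving the lower bounds}\label{s:lower}

\subsection{Hiding one alternative}
We use a standard argument from unstructured search.

\begin{lem}\label{l:hide}
Consider a base input and $N$ alternatives, such that no output is correct both for the base input and for an alternative. Suppose that a request of cost $j$ receives an answer different from its base answer in at most $kj$ alternatives. Then success with probability $2/3$ on all these inputs requires cost at least $N/(3k)$.
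\end{lem}

\begin{proof}
Fix the random choices of an algorithm of cost $j$. Its run differs from the base run for at most $kj$ alternatives. On a uniformly random alternative, its output is therefore correct for the base input with probability at least $2/3-kj/N$. This probability must be at most $1/3$.
\end{proof}

In the examples below, the objects are numbered $1,\dots,n$. Each object sorts the others into ordered classes, and ranks by number within a class. If classes are assigned to pairs symmetrically, the system is concordant: take $\rho(x,y)$ to be the integer class plus $(x+y)/(2n)$.

Suppose the members of some set all place exactly that set in their first class. Then its $i$th and $k$th members, for $i<k$, have as conflict focus its first $k$ members. The pairs within such a set of size $s$ satisfy
\begin{equation}\label{e:star}
\sum_{\{x,y\}}\frac1{u_{x,y}}=\sum_{k=1}^s\frac{k-1}k\in[\,s-1-\log s,\ s\,].
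\end{equation}

\subsection{Two hierarchies with pen pals}\label{s:penpals}
Divide $S$ into equal sides $A$ and $B$. Each side consists of $2^\ell$ blocks of size $s$, placed at the leaves of a complete binary tree. Each $x$ has a set $P_x$ of \textbf{pen pals}, contained in one block of the other side. It ranks, in order:
\begin{enumerate}
\item its own block;
\item its pen pals;
\item the rest of its own side, by the height $j=1,\dots,\ell$ of the common ancestor;
\item the rest of the other side.
\end{enumerate}
Each of the $2^{j-1}s$ objects $y$ at height $j$ has
\begin{equation}\label{e:height}
u_{x,y}=2^js+|P_x\cup P_y|.
\end{equation}
Since $|P_x\cup P_y|\le2s$, the objects in (3) contribute between $\ell/2-1$ and $\ell/2$ to $c(x,x)$.

By (\ref{e:star}), the block of $x$ contributes at most $2$ on average over $x$. Mutual pen pals have $u_{x,y}=2s$, and contribute at most $1/2$. The remaining objects of the other side have $u_{x,y}\ge n/2$, and contribute at most $1$. Hence
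\[
\ell/4-1/2\le T\le\ell/4+2.
\]
For a pair within a block, $b(x,v)=u_{x,v}$ and every $y\notin U_{x,v}$ has a larger focus with $x$, so the imbalance is zero. For any other pair, $U_{x,v}$ contains the block of $x$, so $c(x,v)\le\ell/2+3/2$. Thus $g^*\le\ell/2+2$.

Now take $x,v$ on opposite sides. If $v\notin P_x$, only objects in (4) contribute to $c(x,v)$, so $w(x,v)\le1$. If $x$ and $v$ are mutual pen pals, $U_{x,v}$ is the union of their blocks, so $w(x,v)\ge\ell/2-1$. For $\theta:=\ell/4-3$ we have $1<T-\theta$ and $T+\theta\le\ell/2-1$. We conclude:
\begin{quote}
$(*)$ A $\theta$-accurate partition has a part meeting both sides if and only if some pair are mutual pen pals.
\end{quote}

\subsection{Proof of Theorem \ref{t:lower}(a)}
Deciding whether two subsets of an $N$-element set intersect, when Alice holds one and Bob the other, requires $\Omega(N)$ bits of communication, even with shared randomness and error probability $1/3$ \cite{kal}.

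Match the blocks of $A$ with those of $B$. Take as ground set the $N=2^\ell s^2=2^{-\ell-2}n^2$ pairs $(x,v)\in A\times B$ in matched blocks. Put $v\in P_x$ when Alice holds $(x,v)$, and $x\in P_v$ when Bob does.

Alice then knows every ranking based in $A$, and Bob knows every ranking based in $B$. They can simulate the algorithm by exchanging $O(\log n)$ bits per query. By $(*)$, its output tells them whether their sets intersect. \qed

\subsection{Proof of Theorem \ref{t:lower}(b)}
In Section \ref{s:penpals}, the sorted $K$-nearest neighbor lists do not depend on the pen pals. Take as base input the system with no pen pals. In the alternatives the pen pal relation will be symmetric, so they too are concordant. A comparison of $y$ and $y'$ at $z$ can change only if $y$ or $y'$ is a pen pal of $z$.

\textbf{Clusters.} Each alternative has one pair of mutual pen pals. Apply $(*)$ and Lemma \ref{l:hide}, with $N=n^2/4$ and $k=2$.

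\textbf{Diagonal entries.} Each alternative selects one $x\in A$ and one block of $B$, and makes $x$ a mutual pen pal of every member of that block. The block's contribution to $c(x,x)$ rises from $s/n$ to $1/2$. By (\ref{e:height}), the contribution of $A$ falls by
\[
\sum_{j=1}^{\ell}\Big(\frac12-\frac{2^{j-1}}{2^j+1}\Big)=\frac12\sum_{j=1}^{\ell}\frac1{2^j+1}<0.39.
\]
The other terms are unchanged, so $c(x,x)$ rises by more than $1/10$. Apply Lemma \ref{l:hide} with $N=n^2/(4s)$ and $k=2$. \qed

\subsection{Proof of Theorem \ref{t:lower}(c)}
We hide a pair of high cohesion behind nearer pairs of lower cohesion. Put
\[
\alpha:=16\varepsilon,\qquad m:=\lfloor\varepsilon n/100\rfloor,\qquad
D:=\lceil8\alpha^{-1}\log n\rceil,\qquad k:=\lceil8/\alpha\rceil.
\]

\textbf{Sign vectors.} Take disjoint sets $A,B$ of size $m$, and give their members independent uniform vectors $\xi_x\in\{-1,1\}^D$. Call $(x,v)\in A\times B$ \emph{near} if $\langle\xi_x,\xi_v\rangle\le\alpha D$, and \emph{far} otherwise. Call it a \emph{candidate} if $\langle\xi_x,\xi_v\rangle\ge2\alpha D$. We claim that, with probability tending to one:
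\begin{enumerate}
\item[(P1)] there are at least $n^{2-O(\varepsilon)}$ candidates;
\item[(P2)] no $k\times k$ rectangle in $A\times B$ consists of far pairs.
\end{enumerate}
By Stirling's formula, a pair is a candidate with probability at least $e^{-O(\alpha^2D+\log D)}$. These events are pairwise independent, so Chebyshev's inequality gives (P1).

If (P2) fails, the mean vectors of the two sides of the rectangle have inner product above $\alpha D$. So one of them has squared norm above $\alpha D$. Let $Z$ be a sum of $k$ independent signs divided by $\sqrt k$, and let $G$ be an independent standard normal variable. Then
\[
\E e^{Z^2/4}=\E e^{ZG/\sqrt2}\le\E e^{G^2/4}=\sqrt2.
\]
For a fixed set of $k$ vectors, the probability of such a large mean is thus at most $2^{D/2}e^{-k\alpha D/4}\le n^{-3k/2}$. A union bound over at most $2n^k$ sets gives (P2). Fix vectors with both properties.

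\textbf{The ranking systems.} Add a set $Y$ made of $2D$ equal groups, one for each coordinate of the doubled vectors $(\xi_x,-\xi_x)$. Let $n':=|Y|+2m$, and choose $|Y|$ so that
\[
h:=\sum_{j=n'+1}^n\frac1j=\frac34-6\varepsilon+o(1).
\]
Then $2m/|Y|\le\varepsilon/20$ for small $\varepsilon$ and large $n$. Number $A\cup B\cup Y$ from $1$ to $n'$, and call the remaining objects \emph{outer}. The base system assigns classes to pairs as follows.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Pair & Class\\
\hline
within $A$, within $B$, or within $Y$ & $0$\\
$x\in A\cup B$ and $y\in Y$, where $x$ has sign $-1$ on the group of $y$ & $1$\\
near pair & $2$\\
$x\in A\cup B$ and $y\in Y$, where $x$ has sign $+1$ on the group of $y$ & $4$\\
far pair & $5$\\
pair whose larger number is $j>n'$ & $5+j$\\
\hline
\end{tabular}
\end{center}
Each alternative moves one candidate to class $3$. All these systems are concordant.

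\textbf{Threshold and cohesions.} A pair in the last row has conflict focus $\{1,\dots,j\}$. Those pairs and the pairs of class $0$ contribute $n-O(\log n)$ to $nT=\sum_{\{x,y\}}1/u_{x,y}$, by (\ref{e:star}). Pairs between $A\cup B$ and $Y$ have $|Y|\le u_{x,y}\le n'$, and pairs between $A$ and $B$ have $u_{x,v}\ge2m$. Together these contribute at most $3m$. Hence in every system
\[
|T-1|\le0.03\,\varepsilon+o(1).
\]

A pair containing an outer object has $w\le h$. For every other pair, the outer objects contribute exactly $h$ to both cohesions. A pair of class $5$ has $w=h$. For $x\in A\cup B$ and $y\in Y$, the focus contains $Y$, so $c(y,x)\le h+2m/|Y|$.

For a pair $(x,v)$ of class $2$ or $3$, the non-outer objects outside $U_{x,v}$ are the groups on which both signs are $+1$. They form a fraction
\[
\phi=\frac14+\frac{\langle\xi_x,\xi_v\rangle}{4D}
\]
of $Y$, so $h+\phi-\varepsilon/20\le w(x,v)\le h+\phi$. Thus near pairs have $w\le1-2\varepsilon+o(1)$, while a pair of class $3$ has $w\ge1+1.95\,\varepsilon-o(1)$.

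In the base system, therefore, every pair with exactly one end in $A$ has $w<T-\varepsilon$. In each alternative, the moved pair has $w>T+\varepsilon$. No partition is $\varepsilon$-accurate for both.

\textbf{What one search reveals.} Moving $(x,v)$ to class $3$ changes only the rankings at $x$ and $v$. In a search $(X,Q)$, the answer for $x\in A$ can change only if $v\in Q$ and $x$ is far from all of $Q\cap B$. The objects of $X\cap A$ with the latter property form, with $Q\cap B$, a rectangle of far pairs. By (P2) it contains at most $k(|X|+|Q|)$ pairs. The same holds with $A$ and $B$ exchanged.

Each unit of work thus affects at most $2k$ alternatives. Since $k$ depends only on $\varepsilon$, Lemma \ref{l:hide} and (P1) complete the proof. \qed

\section{Conclusions and future work}

Cohesion adds contributions from all sampling rates, and each contribution can be read from mutual nearest neighbors. With exact searches on subsets, the cohesion matrix of any ranking system can therefore be sketched in near-linear work. Clusters are harder, because a single pair can join two of them. Near-linear work finds them up to a margin governed by the imbalance, and for metrics a near-linear number of queries achieves any fixed margin.

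The guarantees are asymptotic. We have not optimized constants or logarithmic factors, and we report no experiments. In particular, the near-linear algorithm of Corollary \ref{c:relative} takes over only when $\delta T$ exceeds a constant that depends on $\Lambda$ or on the dimension.

Two questions remain. How do the errors of a heuristic routine, such as nearest neighbor descent, propagate to the clusters? For fixed $\varepsilon$, can an $\varepsilon$-accurate partition of every concordant system be found with work $n^{2-\eta}$, for some $\eta>0$ depending on $\varepsilon$?

\appendix
\section{The cluster threshold in a doubling metric}

\begin{lem}\label{l:threshold}
Suppose the ranking system is induced by a metric with doubling constant $\lambda$ and spread $\Phi$. With $N:=\lceil\log_2\Phi\rceil+1$,
\[
T\ge\frac{\log^2n}{2\lambda^3N}.
\]
\end{lem}

\begin{proof}
Scale the smallest distance to $2$, and put $b_i(x):=|B(x,2^i)|$. Then $b_0(x)=1$ and $b_N(x)=n$. For $1\le i\le N$, define
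\[
a_i(x):=\log\frac{b_i(x)}{b_{i-1}(x)},\qquad\omega_i(x):=\frac{b_{i+1}(x)}{b_{i-1}(x)}.
\]
If $2^{i-1}<\rho(x,y)\le2^i$, then $u_{x,y}\le b_{i+1}(x)$. Since $e^a-1\ge a^2$ for $a\ge0$,
\[
c(x,x)\ge\sum_i\frac{b_i(x)-b_{i-1}(x)}{b_{i+1}(x)}\ge\sum_i\frac{a_i(x)^2}{\omega_i(x)}.
\]
A ball of radius $2^{i+1}$ splits into at most $\lambda^3$ sets of diameter at most $2^{i-1}$. The sum of $1/b_{i-1}(x)$ over each such set is at most $1$. Therefore
\[
\sum_x\omega_i(x)=\sum_z\ \sum_{x\in B(z,2^{i+1})}\frac1{b_{i-1}(x)}\le\lambda^3n.
\]
Finally $\sum_{x,i}a_i(x)=n\log n$, so the Cauchy--Schwarz inequality gives
\[
2nT\ge\sum_{x,i}\frac{a_i(x)^2}{\omega_i(x)}\ge\frac{(n\log n)^2}{\lambda^3nN}.\qedhere
\]
\end{proof}

\end{document}
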